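\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,comma,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{fullpage}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\lmax}{\lambda_{\rm max}}

\title{Safe Screening for Multi-Task Feature Learning:\\ A Short Proof of the DPC Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

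\begin{document}

\maketitle

\begin{abstract}
Multi-task feature learning (MTFL) fits several regression tasks, each with its own data matrix, on a common set of features. The DPC rule of Wang and Ye discards features before the model is solved. Their main theorem states that the rule is \emph{safe}: a discarded feature has a zero coefficient in every task. Its proof rests on Lagrangian duality, the theory of projection operators, and Gay's characterization of the global optimum of a trust-region problem. In this paper, we prove the same theorem, with the same ball and the same exact score, without these three tools. We perturb one row of a minimizer, expand one inner product, and complete one scalar square. The argument is self-contained and needs only the Cauchy--Schwarz inequality and elementary calculus.
\end{abstract}

\section{Introduction}

Related learning tasks often depend on the same few features. Multi-task feature learning (MTFL) exploits this by penalizing the norms of the rows of the coefficient matrix, so that whole rows vanish \citep{Argyriou2007}. When features are numerous, a solver may spend most of its time on rows that end up being zero.

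\emph{Safe screening} \citep{Ghaoui2012} certifies in advance that some rows vanish. For MTFL with one data matrix per task, \citet{WY} introduced the rule DPC (dual projection onto convex sets), which extends the EDPP rule for the Lasso \citep{EDPP}. DPC encloses the dual optimal solution in a ball, and scores each feature by the exact maximum of a convex quadratic over that ball. Their main result, Theorem~8, says that a feature with score below one is inactive.

Other derivations of such balls are known. The closest to ours use two variational inequalities of the dual problem: see \citet{Sasvi} for the Lasso and \citet[Theorem~17]{WLY} for mixed norms. \citet{Yamada2021} and \citet{RYU} obtain the EDPP ball within general frameworks built on Fenchel duality. However, these results replace only one part of the proof of DPC, and leave the nonconvex maximization. Rules for groups usually avoid that problem by the triangle inequality \citep{Bonnefoy2015,Ndiaye2015}, which gives a weaker test on the same ball (Remark~\ref{rem:triangle}). The shortest route to the full theorem that we know in this literature thus combines duality, the variational inequalities, and the reduction of \citet{WY} to the theorem of \citet{Gay1981}.

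We give a direct proof based on two observations. First, the fitted vector of any minimizer is a nonnegative combination of gradients of tight dual constraints. One application of Cauchy--Schwarz then supplies every variational inequality that is needed, including the one at the largest parameter value. Second, the score comes from a scalar identity, applied to each task and summed. The identity proves both the upper bound and its sharpness, so no necessary condition for global optimality has to be invoked.

The ingredients have classical antecedents. The first-order condition is that of the group Lasso \citep{Yuan2006}, and \citet{TT2012} used the Lasso analogue to identify the residual as a projection. Completing the square is the easy, sufficiency half of trust-region theory \citep{Gay1981,More1983}, and the equation for the multiplier goes back at least to \citet{Forsythe1965}. Our contribution is a complete proof of DPC from these elementary steps alone.

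Section~\ref{sec:basics} sets up the model, and Section~\ref{sec:dual} links its minimizers to the dual solution. Section~\ref{sec:DPC} proves the rule. Section~\ref{sec:comparison} compares the proof with earlier ones, and Section~\ref{sec:conclusion} concludes. The appendix translates the score into the notation of \citet{WY}.

{\bf Notation}: The norm $\|\cdot\|$ is Euclidean. For $N=N_1+\dots+N_T$, a vector $\theta\in\R^N$ consists of blocks $\theta_t\in\R^{N_t}$. A matrix $W\in\R^{d\times T}$ has columns $\bw_t$ and rows $\bw^\ell$, and we treat the rows as vectors in $\R^T$. Transposition is written $\top$.

\section{Basics}\label{sec:basics}

Task $t\in\{1,\dots,T\}$ has a response $\by_t\in\R^{N_t}$ and a data matrix $X_t\in\R^{N_t\times d}$ with columns $\bx_\ell^{(t)}$. For $\lambda>0$, the MTFL model is
\begin{equation}\label{prob:MTFL}
\min_{W\in\R^{d\times T}}\ \sum_{t=1}^T\tfrac12\|\by_t-X_t\bw_t\|^2+\lambda\sum_{\ell=1}^d\|\bw^\ell\|.
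\end{equation}
The objective is continuous and coercive, so a minimizer exists. It need not be unique.

Stack the responses into $\by\in\R^N$, and let $A_\ell\in\R^{N\times T}$ be block diagonal with blocks $\bx_\ell^{(1)},\dots,\bx_\ell^{(T)}$. The loss then takes the usual group Lasso form $\frac12\|\by-\sum_\ell A_\ell\bw^\ell\|^2$.

\section{The Dual Problem}\label{sec:dual}

In this section, we obtain all that we need about the dual solution from a primal minimizer. Let
\[
g_\ell(\theta)=\|A_\ell^\top\theta\|^2=\sum_{t=1}^T\langle\bx_\ell^{(t)},\theta_t\rangle^2,
\qquad
\F=\{\theta\in\R^N:\ g_\ell(\theta)\le1\text{ for all }\ell\}.
\]
The dual optimal solution of \citet{WY} is
\[
\theta^*(\lambda)=\argmin_{\theta\in\F}\|\by/\lambda-\theta\|.
\]
We take this as a definition and use no duality theorem. Since $\nabla g_\ell(\theta)=2A_\ell A_\ell^\top\theta$, the Cauchy--Schwarz inequality gives
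\begin{equation}\label{eq:CS}
\langle\nabla g_\ell(\theta),\eta-\theta\rangle
=2\langle A_\ell^\top\theta,A_\ell^\top\eta\rangle-2\le0
\qquad\text{if }g_\ell(\theta)=1\text{ and }\eta\in\F.
\end{equation}

\begin{lemma}\label{lem:residual}
Let $W$ minimize \eqref{prob:MTFL}, and let $\theta=(\by-\sum_\ell A_\ell\bw^\ell)/\lambda$. Then $\theta=\theta^*(\lambda)$, we have $g_\ell(\theta)=1$ whenever $\bw^\ell\ne0$, and
\begin{equation}\label{eq:VI}
\langle\by/\lambda-\theta,\eta-\theta\rangle\le0\qquad\text{for all }\eta\in\F.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\ell$ and put $\bmm=A_\ell^\top\theta$. Adding $\bh$ to row $\ell$ changes the objective by
\[
\lambda\bigl(\|\bw^\ell+\bh\|-\|\bw^\ell\|-\langle\bmm,\bh\rangle\bigr)+\tfrac12\|A_\ell\bh\|^2\ \ge\ 0.
\]
If $\bw^\ell\neq0$, the gradient at $\bh=0$ vanishes, so $\bmm=\bw^\ell/\|\bw^\ell\|$ and $g_\ell(\theta)=1$. If $\bw^\ell=0$, taking $\bh=\epsilon\bmm$ with $\epsilon\downarrow0$ gives $\|\bmm\|^2\le\|\bmm\|$, so $g_\ell(\theta)\le1$. Hence $\theta\in\F$.

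In both cases $\bw^\ell=\|\bw^\ell\|A_\ell^\top\theta$. Therefore
\[
\by/\lambda-\theta=\frac1{2\lambda}\sum_{\ell:\,\bw^\ell\neq0}\|\bw^\ell\|\,\nabla g_\ell(\theta),
\]
and \eqref{eq:VI} follows from \eqref{eq:CS}. Expanding a square and using \eqref{eq:VI} gives $\|\by/\lambda-\eta\|^2\ge\|\by/\lambda-\theta\|^2+\|\eta-\theta\|^2$ for $\eta\in\F$. So $\theta$ is the unique point of $\F$ nearest to $\by/\lambda$.
\end{proof}

\section{The DPC Rule}\label{sec:DPC}

By Lemma~\ref{lem:residual}, row $\ell$ of every minimizer vanishes if $g_\ell(\theta^*(\lambda))<1$. We place $\theta^*(\lambda)$ in a ball in Section~\ref{sec:ball}, maximize $g_\ell$ over the ball in Section~\ref{sec:max}, and deduce the rule in Section~\ref{sec:rule}.

\subsection{Estimation of the Dual Optimal Solution}\label{sec:ball}

We first recall the ball of \citet{WY}. Let $\lmax=\max_\ell\sqrt{g_\ell(\by)}$, and let $\ell_*$ attain this maximum. Thus $\by/\lambda\in\F$ exactly when $\lambda\ge\lmax$. Fix $0<\lambda<\lambda_0\le\lmax$, write $\theta_0=\theta^*(\lambda_0)$, and set
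\[
\bn=\begin{cases}
\by/\lambda_0-\theta_0,&\lambda_0<\lmax,\\
\nabla g_{\ell_*}(\by/\lmax),&\lambda_0=\lmax.
\end{cases}
\]
In the first case $\by/\lambda_0\notin\F$. In the second case $\theta_0=\by/\lambda_0$ and $g_{\ell_*}(\theta_0)=1$, whence $\langle\bn,\theta_0\rangle=2$. So $\bn\ne0$ in both cases, and we may define
\[
\br=\frac{\by}{\lambda}-\theta_0,\qquad
\tau=\frac{\langle\bn,\br\rangle}{\|\bn\|^2},\qquad
\br^\perp=\br-\tau\bn,\qquad
\bo=\theta_0+\tfrac12\br^\perp,\qquad
\Delta=\tfrac12\|\br^\perp\|.
\]

\begin{theorem}\label{thm:ball}
We have $\|\theta^*(\lambda)-\bo\|\le\Delta$.
\end{theorem}

\begin{proof}
By \eqref{eq:VI} at $\lambda_0$ in the first case, and by \eqref{eq:CS} in the second,
\begin{equation}\label{eq:normal}
\langle\bn,\eta-\theta_0\rangle\le0\qquad\text{for all }\eta\in\F.
\end{equation}
Take $\eta=0$, and recall that $\by/\lambda_0-\theta_0$ is either $\bn$ or $0$. This gives
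\[
0\le\langle\bn,\theta_0\rangle\le\langle\bn,\by\rangle/\lambda_0\le\langle\bn,\by\rangle/\lambda,
\]
so $\tau\ge0$. For $\theta=\theta^*(\lambda)$, inequalities \eqref{eq:VI} and \eqref{eq:normal} now yield
\[
\|\theta-\bo\|^2-\Delta^2
=\langle\theta-\theta_0-\br^\perp,\theta-\theta_0\rangle
=\langle\by/\lambda-\theta,\theta_0-\theta\rangle+\tau\langle\bn,\theta-\theta_0\rangle\le0.\qedhere
\]
\end{proof}

\subsection{Solving the Nonconvex Problem}\label{sec:max}

The DPC score of feature $\ell$ is
\begin{equation}\label{eq:score}
s_\ell(\lambda,\lambda_0)=\max_{\|\theta-\bo\|\le\Delta}g_\ell(\theta).
\end{equation}
If $\Delta=0$, it equals $g_\ell(\bo)$. To evaluate it otherwise, fix $\ell$ and put
\[
a_t=\|\bx_\ell^{(t)}\|,\qquad b_t=|\langle\bx_\ell^{(t)},\bo_t\rangle|,\qquad\rho=\max_t a_t.
\]

\begin{theorem}\label{thm:max}
Let $\Delta>0$. There are $\mu\in\R$ and $\bu\in\R^T$ such that
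\begin{equation}\label{eq:system}
\mu\ge\rho^2,\qquad\|\bu\|=\Delta,\qquad(\mu-a_t^2)u_t=a_tb_t\quad(t=1,\dots,T).
\end{equation}
For every such pair,
\begin{equation}\label{eq:value}
s_\ell(\lambda,\lambda_0)=\sum_t b_t^2+\sum_t a_tb_tu_t+\mu\Delta^2.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:system} holds. For every real $z$, expansion shows that
\begin{equation}\label{eq:square}
(b_t+a_tz)^2=b_t^2+a_tb_tu_t+\mu z^2-(\mu-a_t^2)(z-u_t)^2.
\end{equation}
Given $\theta$ in the ball, let $z_t=\|\theta_t-\bo_t\|$. Then $\sum_tz_t^2\le\Delta^2$, and $g_\ell(\theta)\le\sum_t(b_t+a_tz_t)^2$ by Cauchy--Schwarz. Summing \eqref{eq:square} at $z=z_t$ and dropping the last term bounds $g_\ell(\theta)$ by the right side of \eqref{eq:value}.

To attain the bound, write $\langle\bx_\ell^{(t)},\bo_t\rangle=\sigma_tb_t$ with $\sigma_t=\pm1$. Take $\theta_t=\bo_t+\sigma_tu_t\bx_\ell^{(t)}/a_t$, or $\theta_t=\bo_t$ if $a_t=0$. This point lies in the ball and has $g_\ell(\theta)=\sum_t(b_t+a_tu_t)^2$. By \eqref{eq:square} at $z=u_t$, this is the right side of \eqref{eq:value}.

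It remains to solve \eqref{eq:system}. The function
\[
\varphi(\mu)=\sum_{t:\,a_tb_t>0}\Bigl(\frac{a_tb_t}{\mu-a_t^2}\Bigr)^2
\]
is continuous from $[\rho^2,\infty)$ to $[0,\infty]$ and tends to $0$ at infinity. Let $\mu$ be the least point with $\varphi(\mu)\le\Delta^2$. Set $u_t=a_tb_t/(\mu-a_t^2)$ if $a_tb_t>0$, and $u_t=0$ otherwise. This solves \eqref{eq:system} unless $\varphi(\mu)<\Delta^2$. In that event, minimality forces $\mu=\rho^2=a_k^2$ for some $k$, and $a_kb_k=0$ because $\varphi(\mu)$ is finite. Equation $k$ then holds for every $u_k$, and we increase $u_k$ until $\|\bu\|=\Delta$.
\end{proof}

Formula \eqref{eq:value} is the score in Theorem~7 of \citet{WY}, with $\alpha^*=2\mu$ and $\bu^*=\bu$; see Appendix~\ref{app}.

\begin{remark}\label{rem:triangle}
The triangle inequality gives only $s_\ell\le(\sqrt{g_\ell(\bo)}+\rho\Delta)^2$. For $(a_1,a_2)=(1,\frac12)$, $(b_1,b_2)=(0,\frac35)$ and $\Delta=\frac12$, this bound is $1.21$, whereas $\mu=1$ and $\bu=(0.3,0.4)$ give $s_\ell=0.73$. That shortcut would therefore not prove the full rule.
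\end{remark}

\subsection{Safety of the DPC Rule}\label{sec:rule}

We can now prove Theorem~8 of \citet{WY}.

\begin{theorem}\label{thm:DPC}
Let $0<\lambda<\lambda_0\le\lmax$, and let $s_\ell(\lambda,\lambda_0)$ be the score \eqref{eq:score}, given by \eqref{eq:value} if $\Delta>0$ and by $g_\ell(\bo)$ if $\Delta=0$. Every minimizer $W$ of \eqref{prob:MTFL} at $\lambda$ satisfies
\[
s_\ell(\lambda,\lambda_0)<1\ \Longrightarrow\ \bw^\ell=0.
\]
\end{theorem}

\begin{proof}
If $\bw^\ell\ne0$, then $1=g_\ell(\theta^*(\lambda))\le s_\ell(\lambda,\lambda_0)$ by Lemma~\ref{lem:residual} and Theorem~\ref{thm:ball}.
\end{proof}

Lemma~\ref{lem:residual} recovers $\theta^*(\lambda)$ from any minimizer at $\lambda$. The sequential rule, Corollary~9 of \citet{WY}, follows at once.

\begin{corollary}
Let $\lmax=\lambda_0>\lambda_1>\dots>\lambda_K>0$ and $0\le k<K$. Any minimizer at $\lambda_k$ determines the scores $s_\ell(\lambda_{k+1},\lambda_k)$. Each row whose score is below one vanishes in every minimizer at $\lambda_{k+1}$.
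\end{corollary}

\begin{remark}
The upper bound in Theorem~\ref{thm:max} did not use $\|\bu\|=\Delta$. Taking any $\mu>\rho^2$ and $u_t=a_tb_t/(\mu-a_t^2)$, we obtain
\[
\mu\Delta^2+\sum_t\frac{\mu b_t^2}{\mu-a_t^2}<1\ \Longrightarrow\ \bw^\ell=0.
\]
In this form, the test stays safe when the search for $\mu$ is stopped early.
\end{remark}

\section{Comparison with Earlier Proofs}\label{sec:comparison}

The rule is unchanged, so we refer to \citet{WY} for experiments. Table~\ref{tab} lists the tools used at each step. The middle step is the known variational-inequality argument in compressed form. The gain over the best combination of the earlier screening arguments lies in the other two steps. Each of them relied on a general theorem, which is now replaced by a short computation given in full.

\begin{table}[ht]
\centering
\caption{Tools used at each step of the proof.}\label{tab}
\vspace{2mm}
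\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{2.3cm}|p{4.3cm}|p{4.1cm}|p{3.5cm}|}
\hline
Step & \citet{WY} & Other screening work & This paper\\
\hline\hline
From $W$ to $\theta^*$ & Lagrangian dual and KKT conditions & Lagrangian or Fenchel duality & Perturbing one row, and \eqref{eq:CS}\\
\hline
The ball & Normal cones, firm nonexpansiveness, minimization along a ray & Dual variational inequalities, or Fenchel--Young inequalities & One inner product, with signs from \eqref{eq:CS}\\
\hline
The score & Nested reparametrization and Gay's theorem & Triangle inequality (weaker test) & The identity \eqref{eq:square} and continuity of $\varphi$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

We have proved that the DPC rule is safe and that its score is exact, without duality theory, projection theory or the trust-region optimality theorem. The proof covers arbitrary data matrices, every minimizer, the endpoint $\lambda_0=\lmax$, and the ball of radius zero.

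\appendix

\section{Discussion of the Original Form of the Score}\label{app}

Theorem~7 of \citet{WY} expresses the score through a minimizer $\bu^*$ of
\[
\psi(\bz)=\tfrac12\bz^\top H\bz+\bq^\top\bz
\quad\text{over }\|\bz\|\le\Delta,
\qquad H=-2\diag(a_1^2,\dots,a_T^2),\quad q_t=-2a_tb_t,
\]
and its multiplier $\alpha^*$, which satisfies $(H+\alpha^*I)\bu^*=-\bq$. The statement in the arXiv version omits the squares in $H$ and in the threshold $2\rho^2$. This is a misprint, since the function $\psi$ in their proof has the squares.

We check that our pair is theirs and recover the four parts of that theorem. Let $\Delta>0$. If $\rho=0$, then $g_\ell$, $H$, $\bq$ and $\alpha^*$ vanish and both scores are zero. So let $\rho>0$, and let $(\mu,\bu)$ solve \eqref{eq:system}. Since $\psi(\bz)=\sum_tb_t^2-\sum_t(b_t+a_tz_t)^2$, summing \eqref{eq:square} gives
\[
\psi(\bz)-\psi(\bu)=\mu(\Delta^2-\|\bz\|^2)+\sum_t(\mu-a_t^2)(z_t-u_t)^2.
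\]
Hence $\bz$ minimizes $\psi$ over the ball if and only if $(\mu,\bz)$ solves \eqref{eq:system}.

\begin{enumerate}
\item Every minimizer $\bu^*$ is therefore nonzero and satisfies $(H+2\mu I)\bu^*=-\bq$. So the multiplier is unique, and $\alpha^*=2\mu\ge2\rho^2$.

\item Let $\mathcal I=\{t:a_t=\rho\}$. Put $\bar u_t=a_tb_t/(\rho^2-a_t^2)$ for $t\notin\mathcal I$, and $\bar u_t=0$ for $t\in\mathcal I$. By the construction of $\mu$, we have $\alpha^*=2\rho^2$ exactly when $\varphi(\rho^2)\le\Delta^2$. This means that $b_t=0$ on $\mathcal I$ and $\|\bar{\bu}\|\le\Delta$.

\item If $\alpha^*=2\rho^2$, then \eqref{eq:system} says that $\bu^*$ has norm $\Delta$ and agrees with $\bar{\bu}$ outside $\mathcal I$. Otherwise it gives $\bu^*=-(H+\alpha^*I)^{-1}\bq$.

\item Formula \eqref{eq:value} reads
\[
s_\ell(\lambda,\lambda_0)=\sum_t\langle\bx_\ell^{(t)},\bo_t\rangle^2+\frac{\alpha^*}{2}\Delta^2-\frac12\bq^\top\bu^*.
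\]
\end{enumerate}

\end{document}
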